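\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}

\title{\bf Wasserstein Two-Sided Chance Constraints:\\
An Elementary Proof of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sided chance constraint keeps an uncertain linear form within an
interval with high probability. Shen and Jiang proved that its feasible region
remains convex when it is imposed on every distribution in a Wasserstein ball
around a Gaussian. Their proof rests on Wasserstein duality, the theory of
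$\alpha$-concave measures, and an inequality of Brunn--Minkowski type. We prove
their theorem in full from the definitions, using none of these tools. After
one scalar variable is added, the constraint is convex simply because $1/T$ is
convex for $T>0$ and the Gaussian distribution function is convex on the
negative half-line. We also give a short proof of their guarantee for conic
inner approximations, with explicit constants.
\end{abstract}

\section{Introduction}

A chance constraint limits the probability that a decision is unsafe under
uncertainty~\cite{CC59}. In optimal power flow and other applications, safety
means that a linear form stays between two limits. This gives the two-sided
chance constraint
\begin{equation*}
\PP\big[\ell\le x^\top\tilde\xi\le u\big]\ge 1-\epsilon, \tag{\textbf{2SCC}}
\end{equation*}
in which $(x,\ell,u)\in\R^{n+2}$ is the decision and $\tilde\xi$ is a random
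vector in $\R^n$. Since $\PP$ is typically an estimate, one may impose the
constraint on the whole ball
$\mathcal P:=\{\QQ: d_W(\QQ,\PP)\le\delta\}$ of distributions on $\R^n$. Here
$\delta>0$, and $d_W(\QQ,\PP)$ is the infimum of
$\EE\|\tilde\xi-\tilde\zeta\|$ over all couplings of $\tilde\xi\sim\QQ$ and
$\tilde\zeta\sim\PP$. The feasible region becomes
\[
\Z:=\Big\{(x,\ell,u)\in\R^{n+2}:\ \inf_{\QQ\in\mathcal P}
\QQ\big[\ell\le x^\top\tilde\xi\le u\big]\ge1-\epsilon\Big\}.
\]

For Gaussian $\PP$, Lubin, Bienstock, and Vielma~\cite{LBV15} proved that
(\textbf{2SCC}) is convex by lifting a planar convex set to a cone. For a
Wasserstein ball with an empirical center, \cite{Xie21,CKW24} obtained
mixed-integer reformulations of robust chance constraints. For a log-concave
center, Shen and Jiang~\cite{SJ21} proved convexity when the uncertainty is
confined to the right-hand side. They then showed
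in~\cite[Theorem~1]{SJ22} that $\Z$ is convex for a Gaussian center, and
described it through a cone in $\R^3$. This is the theorem that we reprove. The
journal version~\cite{SJ25} of~\cite{SJ21} extends it to elliptical, star
unimodal centers. Our comparisons of proofs refer to the
preprints~\cite{SJ21,SJ22}; we have not examined the proof in~\cite{SJ25}.

The proof in~\cite{SJ22} imports its two main steps. The first is a
deterministic reformulation~\cite[Proposition~1]{SJ21}, derived from the
conditional value-at-risk representation of~\cite{Xie21} and hence from strong
duality. The second is a convexity theorem~\cite[Theorem~8]{SJ21}. It combines
the $\alpha$-concavity of probability functions~\cite[Theorem~4.39]{SDR09}, the
concavity of a quantile, and an integral inequality of Brunn--Minkowski
type~\cite[Theorem~2]{DG80}. These tools handle any number of inequalities with
right-hand side uncertainty, but the two-sided constraint does not need them.
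This paper makes two contributions.
\begin{enumerate}
\item We prove every assertion of~\cite[Theorem~1]{SJ22} without invoking any
result from the works above. A direct coupling argument replaces the first
step. A linear change of variable, which is the main point of the paper,
replaces the second.
\item We deduce the approximation guarantee~\cite[Theorem~2]{SJ22} from a
one-line Lipschitz estimate and a tail bound. Our constant does not depend on
the location of the breakpoints.
\end{enumerate}
Section~\ref{sec:cvx} proves the convexity theorem, and
Section~\ref{sec:approx} treats the approximation.

\emph{Notation.} We write $\Phi$ for the standard Gaussian distribution
function, $\|\cdot\|_*$ for the dual norm, $y^+$ for $\max\{y,0\}$, and
$\mathbf 1_A$ for the indicator of an event $A$. The closed quadrant
$\{(\ell,u):\ell\le0\le u\}$ is denoted by $\mathcal K$.

\section{Convexity of $\Z$}\label{sec:cvx}

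We work throughout under the hypotheses of~\cite{SJ22}.

\begin{assumption}\label{ass}
We have $\epsilon\in(0,1/2)$, $\delta>0$, and $\PP=\mathcal N(\mu,\Sigma)$ with
$\Sigma\succ0$. The norm in $d_W$ is $\|\xi\|=\|\Sigma^{-1/2}\xi\|_2$, so that
$\|x\|_*=\|\Sigma^{1/2}x\|_2$.
\end{assumption}

\begin{definition}
For $\ell,u,t\in\R$ and $p\in(0,1]$, let
\[
q(\ell,u,t):=\Phi(\ell+t)+\Phi(t-u),\qquad
g_p(\ell,u):=\int_0^\infty\big[p-q(\ell,u,t)\big]^+\,dt .
\]
\end{definition}

The integrand of $g_\epsilon$ equals
$[\Phi(u-t)-\Phi(\ell+t)-(1-\epsilon)]^+$, so $g_\epsilon$ is the function used
in~\cite{SJ22}. As $t$ runs over $\R$, $q$ increases continuously from $0$ to
$2$, and it equals $1$ at $t=(u-\ell)/2$. The integrand of $g_p$ vanishes
beyond that point, so $g_p(\ell,u)$ is finite and continuous in $(p,\ell,u)$.
It is nondecreasing in each of $p$, $-\ell$, and $u$, and strictly increasing
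in each of them wherever it is positive. By monotone convergence,
$g_p(-r,r)\to\infty$ as $r\to\infty$.

We first interpret $g_p$ as the cost of making a mass $p$ unsafe. The idea that
an adversary moves the mass nearest to the unsafe set is well
known~\cite{BM19,GK23,CKW24}, and the layer-cake form of the cost appears
in~\cite{SJ21}. Here the two can be combined directly, without duality.

\begin{lemma}\label{lem:cost}
Let $x\ne0$, $a:=(\ell-x^\top\mu)/\|x\|_*$, and $b:=(u-x^\top\mu)/\|x\|_*$.
Then $(x,\ell,u)\in\Z$ if and only if $g_\epsilon(a,b)\ge\delta$.
\end{lemma}

\begin{proof}
The margin $m(\xi):=\min\{x^\top\xi-\ell,\ u-x^\top\xi\}/\|x\|_*$ is
$1$-Lipschitz, and $\xi$ is unsafe exactly when $m(\xi)<0$. For
$\tilde\zeta\sim\PP$, the variable $Y:=x^\top(\tilde\zeta-\mu)/\|x\|_*$ is
standard Gaussian and $m(\tilde\zeta)=\min\{Y-a,b-Y\}$. Hence
$\Pr[m(\tilde\zeta)\le t]=\min\{1,q(a,b,t)\}$, and every event $A$ of
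probability $p>0$ satisfies
\begin{equation}\label{eq:cost}
\EE\big[m(\tilde\zeta)^+\mathbf 1_A\big]
=\int_0^\infty\Pr\big[A\setminus\{m(\tilde\zeta)\le t\}\big]\,dt
\ \ge\ g_p(a,b).
\end{equation}
Equality holds if $A=\{m(\tilde\zeta)\le T\}$ for some $T\in\R$, since the two
events are then nested for every $t$.

First, suppose that $g_\epsilon(a,b)\ge\delta$, and let $\QQ$ be any
distribution with $p:=\QQ[m<0]>\epsilon$. In any coupling of
$\tilde\xi\sim\QQ$ with $\tilde\zeta$, put $A:=\{m(\tilde\xi)<0\}$. The
Lipschitz property gives
$\|\tilde\xi-\tilde\zeta\|\ge m(\tilde\zeta)^+\mathbf 1_A$. By~\eqref{eq:cost},
$d_W(\QQ,\PP)\ge g_p(a,b)>g_\epsilon(a,b)\ge\delta$. Thus no such $\QQ$ lies in
$\mathcal P$, and $(x,\ell,u)\in\Z$.

Second, suppose that $g_\epsilon(a,b)<\delta$. By continuity, choose
$p\in(\epsilon,1)$ with $\eta:=\delta-g_p(a,b)>0$, and then $T\in\R$ such that
$A:=\{m(\tilde\zeta)\le T\}$ has probability $p$. Take a vector $e$ with
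$\|e\|=1$ and $x^\top e=\|x\|_*$, and set
\[
\tilde\xi:=\tilde\zeta\pm\big(m(\tilde\zeta)^++\eta\big)\mathbf 1_A\,e,
\]
with the minus sign when $Y-a\le b-Y$ and the plus sign otherwise. On $A$ we
have $m(\tilde\xi)\le-\eta$, so $\tilde\xi$ is unsafe with probability at least
$p>\epsilon$. The equality case of~\eqref{eq:cost} gives
$\EE\|\tilde\xi-\tilde\zeta\|=g_p(a,b)+p\eta\le\delta$. Thus the law of
$\tilde\xi$ lies in $\mathcal P$, and $(x,\ell,u)\notin\Z$.
\end{proof}

We next write the condition $g_\epsilon\ge\delta$ in a form that is convex term
by term.

\begin{lemma}\label{lem:lift}
We have $g_\epsilon(\ell,u)\ge\delta$ if and only if some $T$ satisfies
\begin{gather}
0<T\le\min\{-\ell,u\},\label{eq:dom}\\
\frac{\delta}{T}+\int_0^1\big[\Phi(\ell+vT)+\Phi(vT-u)\big]\,dv\le\epsilon.
\label{eq:key}
\end{gather}
Moreover, \eqref{eq:dom}--\eqref{eq:key} define a convex set of triples
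$(\ell,u,T)$.
\end{lemma}

\begin{proof}
Multiplying by $T>0$ and substituting $t=vT$ turns~\eqref{eq:key} into
\begin{equation}\label{eq:unscaled}
\delta\le\int_0^T\big[\epsilon-q(\ell,u,t)\big]\,dt .
\end{equation}
The right-hand side is at most $g_\epsilon(\ell,u)$, which proves sufficiency.
Conversely, let $g_\epsilon(\ell,u)\ge\delta>0$. Then the root $T$ of
$q(\ell,u,T)=\epsilon$ is positive, and for this $T$ the right-hand side
of~\eqref{eq:unscaled} equals $g_\epsilon(\ell,u)$. Both $\Phi(\ell+T)$ and
$\Phi(T-u)$ are at most $\epsilon<1/2$, which gives~\eqref{eq:dom}.

For each $v\in[0,1]$, the functions $\ell+vT$ and $vT-u$ are linear in
$(\ell,u,T)$ and nonpositive on the convex set~\eqref{eq:dom}. Since $\Phi$ is
convex on $(-\infty,0]$ and $\delta/T$ is convex for $T>0$, the left-hand side
of~\eqref{eq:key} is convex on that set.
\end{proof}

It remains to pass from the plane to $\Z$. As in~\cite{LBV15,SJ22}, we use a
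conic hull. Let $\mathcal P_0$ be the Wasserstein ball of radius $\delta$
around $\mathcal N(0,1)$ on $(\R,|\cdot|)$, and define
\begin{align*}
\Z_0&:=\Big\{(\ell,u):\ \inf_{\QQ\in\mathcal P_0}
\QQ\big[\ell\le\tilde\xi\le u\big]\ge1-\epsilon\Big\},\\
\Z_1&:=\operatorname{cl}\big\{(\ell,u,s):\ s>0,\ (\ell/s,u/s)\in\Z_0\big\}.
\end{align*}

\begin{theorem}[{\cite[Theorem~1]{SJ22}}]\label{thm:main}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item $\Z_0=\{(\ell,u):g_\epsilon(\ell,u)\ge\delta\}$.
\item $(x,\ell,u)\in\Z$ if and only if
$(\ell-x^\top\mu,\,u-x^\top\mu,\,s)\in\Z_1$ for some $s\ge\|x\|_*$.
\item The sets $\Z_0$ and $\Z$ are closed and convex.
\end{enumerate}
\end{theorem}

\begin{proof}
First, Lemma~\ref{lem:cost} with $n=1$, $x=1$, $\mu=0$, and $\Sigma=1$ gives
part~1. By the properties of $g_\epsilon$, the set $\Z_0$ is nonempty and
closed, and $\Z_0+\mathcal K\subseteq\Z_0$. By Lemma~\ref{lem:lift}, it lies in
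$\mathcal K$ and is the projection of a convex set, hence convex.

Second, the slices $S(s):=\{z\in\R^2:(z,s)\in\Z_1\}$ are
\[
S(s)=s\Z_0\quad\text{for }s>0,\qquad S(0)=\mathcal K.
\]
The first identity holds because $\Z_0$ is closed, and
$S(0)\subseteq\mathcal K$ because $\Z_0\subseteq\mathcal K$. For the reverse
inclusion, take $z\in\mathcal K$ and $z_0\in\Z_0$. Then $z_0+z/s\in\Z_0$, so
$(sz_0+z,s)\in\Z_1$ for all $s>0$, and we let $s\downarrow0$. It follows that
\begin{equation}\label{eq:slice}
(x,\ell,u)\in\Z\iff(\ell-x^\top\mu,\ u-x^\top\mu)\in S(\|x\|_*).
\end{equation}
For $x\neq0$ this is Lemma~\ref{lem:cost}, and for $x=0$ both sides say
$\ell\le0\le u$. The slices shrink as $s$ grows: if $0\le r<s$ and $z\in\Z_0$,
then $sz=rz+(s-r)z\in S(r)+\mathcal K\subseteq S(r)$. Thus~\eqref{eq:slice}
gives part~2.

Finally, \eqref{eq:slice} shows that $\Z$ is the preimage of $\Z_1$ under a
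continuous map, so it is closed. The set $\Z_1$ is convex, being the closure of
the cone generated by the convex set $\Z_0\times\{1\}$. The conditions in
part~2 are therefore convex in $(x,\ell,u,s)$, and their projection $\Z$ is
convex.
\end{proof}

\begin{remark}[Precedents for Lemma~\ref{lem:lift}]
The integral in~\eqref{eq:unscaled} appears in~\cite[Lemma~6]{SJ21}. The
concavity of its integrand, where nonnegative, is noted in the proof
of~\cite[Proposition~1]{SJ22} and used there as an input to the inequality
of~\cite{DG80}. On the set~\eqref{eq:dom}, the left-hand side of~\eqref{eq:key}
is the usual dual objective
$\lambda\delta+\EE[(1-\lambda m(\tilde\zeta)^+)^+]$ for $\Z_0$ at
$\lambda=1/T$; see~\cite{BM19,ZYG22}. Parametrizing two integrals over a common
interval is also a classical device for Brunn--Minkowski
inequalities~\cite{Gar02}. What we add is the observation that~\eqref{eq:key}
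is jointly convex in $(\ell,u,T)$, so that no such inequality is needed.
\end{remark}

\begin{remark}[Other centers]
The proof of Theorem~\ref{thm:main} uses only that the variables
$x^\top(\tilde\zeta-\mu)/\|x\|_*$, $x\neq0$, have a common distribution
function $\Phi$ that is continuous, satisfies $\Phi(-y)=1-\Phi(y)$, and is
convex on $(-\infty,0]$. Indeed, any root $T$ serves in Lemma~\ref{lem:lift},
and strict monotonicity of $g_p$ was needed only in $p$. With $\mathcal P_0$
centered at this common law, the same proof covers elliptical centers whose
one-dimensional marginals have unimodal densities, such as Student's $t$;
compare~\cite{SJ25}.
\end{remark}

\section{Conic Inner Approximation of $\Z$}\label{sec:approx}

By Theorem~\ref{thm:main}, a polyhedron inside $\Z_0$ yields a second-order
conic inner approximation of $\Z$. We recall the polyhedron of~\cite{SJ22} and
then bound its error.

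\subsection{A polyhedron inside $\Z_0$}

\begin{definition}
Take $N\ge2$ points $z_i=(\ell_i,u_i)$ with $g_\epsilon(z_i)=\delta$ and
$\ell_1>\dots>\ell_N$. The polyhedron $\hat\Z_0^N$ consists of all $(\ell,u)$
with $\ell\le\ell_1$, $u\ge u_N$, and
\[
(u-u_i)(\ell_i-\ell_{i+1})\ge(u_i-u_{i+1})(\ell-\ell_i),\qquad i=1,\dots,N-1.
\]
Its mesh is $\Delta^N:=\max_{i<N}\|z_i-z_{i+1}\|_1$.
\end{definition}

By continuity and strict monotonicity, the level set $\{g_\epsilon=\delta\}$ is
the graph of an increasing function of $\ell$ whose epigraph is $\Z_0$. This
function is convex by Theorem~\ref{thm:main}. Hence
$\hat\Z_0^N\subseteq\Z_0$, and the boundary $\operatorname{bd}\hat\Z_0^N$
consists of the chords $[z_i,z_{i+1}]$, the upward ray from $z_1$, and the
leftward ray from $z_N$.

\subsection{Error bound for $\hat\Z_0^N$}

The following estimate controls the error on the chords.

\begin{lemma}\label{lem:lip}
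For all $z,z'\in\R^2$, we have
$g_\epsilon(z')\le g_\epsilon(z)+\epsilon\|z'-z\|_\infty$.
\end{lemma}

\begin{proof}
Write $z=(\ell,u)$ and $r:=\|z'-z\|_\infty$. Monotonicity and the identity
$q(\ell-r,u+r,t)=q(\ell,u,t-r)$ give
\[
g_\epsilon(z')\le g_\epsilon(\ell-r,u+r)
=\int_{-r}^\infty\big[\epsilon-q(\ell,u,t)\big]^+\,dt
\le g_\epsilon(z)+\epsilon r.\qedhere
\]
\end{proof}

On the rays we use the one-sided functions of~\cite{SJ22},
\[
\overline g(u):=\int_0^\infty\big[\epsilon-\Phi(t-u)\big]^+\,dt,\qquad
\underline g(\ell):=\int_0^\infty\big[\epsilon-\Phi(\ell+t)\big]^+\,dt .
\]
Let $u_0>0$ solve $g_\epsilon(-u_0,u_0)=\delta$. It exists because
$g_\epsilon(-r,r)$ is continuous, vanishes at $r=0$, and tends to infinity.

\begin{theorem}[{explicit form of \cite[Theorem~2]{SJ22}}]\label{thm:approx}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:bound}
\delta\le\sup_{z\in\operatorname{bd}\hat\Z_0^N}g_\epsilon(z)
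\le\max\Big\{\delta+\frac{\epsilon}{2}\Delta^N,\ \overline g(u_N),\
\underline g(\ell_1)\Big\}.
\end{equation}
If $R:=\min\{-\ell_N,u_1\}\ge u_0$, then
\begin{equation}\label{eq:tail}
\max\big\{\overline g(u_N),\ \underline g(\ell_1)\big\}
\le\delta+u_0\,\Phi(u_0-R).
\end{equation}
In particular, the supremum in~\eqref{eq:bound} tends to $\delta$ as
$\Delta^N\to0$, $\ell_N\to-\infty$, and $u_1\to\infty$.
\end{theorem}

\begin{proof}
The lower bound holds because $z_1$ is a boundary point. Every point of a chord
is within $\Delta^N/2$ of an endpoint, so Lemma~\ref{lem:lip} gives
$g_\epsilon\le\delta+\epsilon\Delta^N/2$ there. On the rays, dropping one of
the two terms of $q$ gives $g_\epsilon(\ell,u_N)\le\overline g(u_N)$ and
$g_\epsilon(\ell_1,u)\le\underline g(\ell_1)$. This proves~\eqref{eq:bound}.

Now let $R\ge u_0$. Then $u_N\le u_0$, since otherwise
$g_\epsilon(z_N)>g_\epsilon(-u_0,u_0)=\delta$. The integrands of
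$\overline g(u_N)$ and of $g_\epsilon(z_N)=\delta$ therefore both vanish for
$t\ge u_0$. On $[0,u_0]$ they differ by at most
$\Phi(\ell_N+t)\le\Phi(u_0-R)$. This proves~\eqref{eq:tail} for
$\overline g(u_N)$. Since $g_\epsilon(-u,-\ell)=g_\epsilon(\ell,u)$ and
$\underline g(\ell)=\overline g(-\ell)$, the same argument applied to the point
$(-u_1,-\ell_1)$ proves it for $\underline g(\ell_1)$.
\end{proof}

The first term of the maximum in~\eqref{eq:bound} is the term
$(1+O(\Delta^N))\delta$ of~\cite{SJ22}. The constant obtained there grows with
the coordinates of the points $z_i$, whereas here it is $\epsilon/(2\delta)$
for every choice of points. The three limits in Theorem~\ref{thm:approx} may
therefore be taken at unrelated rates.

\begin{thebibliography}{99}

\bibitem{BM19}
J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal
transport. \emph{Mathematics of Operations Research} 44(2):565--600, 2019.

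\bibitem{CC59}
A.~Charnes and W.~W. Cooper. Chance-constrained programming.
\emph{Management Science} 6(1):73--79, 1959.

\bibitem{CKW24}
Z.~Chen, D.~Kuhn, and W.~Wiesemann. Data-driven chance constrained programs
over Wasserstein balls. \emph{Operations Research} 72(1):410--424, 2024.

\bibitem{DG80}
S.~Das Gupta. Brunn--Minkowski inequality and its aftermath.
\emph{Journal of Multivariate Analysis} 10(3):296--318, 1980.

\bibitem{GK23}
R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with
Wasserstein distance. \emph{Mathematics of Operations Research}
48(2):603--655, 2023.

\bibitem{Gar02}
R.~J. Gardner. The Brunn--Minkowski inequality.
\emph{Bulletin of the American Mathematical Society} 39(3):355--405, 2002.

\bibitem{LBV15}
M.~Lubin, D.~Bienstock, and J.~P. Vielma. Two-sided linear chance constraints
and extensions. arXiv:1507.01995, 2015.

\bibitem{SDR09}
A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski.
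\emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, 2009.

\bibitem{SJ21}
H.~Shen and R.~Jiang. Convex chance-constrained programs with Wasserstein
ambiguity. arXiv:2111.02486, 2021 preprint (numbering as cited
in~\cite{SJ22}).

\bibitem{SJ22}
H.~Shen and R.~Jiang. Wasserstein two-sided chance constraints with an
application to optimal power flow. arXiv:2204.00191, 2022.

\bibitem{SJ25}
H.~Shen and R.~Jiang. Convex chance-constrained programs with Wasserstein
ambiguity. \emph{Operations Research}, 2025, pp.~2264--2280.
doi:10.1287/opre.2021.0709.

\bibitem{Xie21}
W.~Xie. On distributionally robust chance constrained programs with Wasserstein
distance. \emph{Mathematical Programming} 186:115--155, 2021.

\bibitem{ZYG22}
L.~Zhang, J.~Yang, and R.~Gao. A short and general duality proof for
Wasserstein distributionally robust optimization. arXiv:2205.00362, 2022.

\end{thebibliography}
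\end{document}
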